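\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sa}{\mathsf{a}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\title{Estimation of high-dimensional long-run coherence\\
and precision matrices without a memory model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

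\begin{abstract}
\noindent
This work shows that the long-run coherence matrix of a high-dimensional time
series, its inverse and the associated graph can be estimated without a model
for the memory of the component series. Each component may have passed through
its own unknown linear filter. The filter need not follow a power law or have a
limiting phase; its logarithm is assumed to be H\"older continuous of order
$\alpha$ in the log-frequency. We propose an adaptive geometric mean of local
sample coherences and prove non-asymptotic bounds for Gaussian and sub-Gaussian
linear processes. For $\alpha>1/4$, the estimator attains the minimax rate of
the problem in which all filters are known. The value $1/4$ is sharp: below it,
the minimax rate has a smaller exponent, which the same estimator attains up to
a logarithmic factor. Local Whittle estimation can be inconsistent in this
setting even for $\alpha=1$. The key technical result is that the logarithm of
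a local sample coherence has an exponentially small bias due to noise, and only
a second-order bias due to the filters.
\end{abstract}

\section{Introduction}

The spectral density matrix near frequency zero describes how the components of
a time series move together over long horizons. After normalization it gives
the long-run coherence matrix. The zeros of the inverse of that matrix, the
precision matrix, define the long-run partial correlation graph; see
\citet{Dahlhaus}. Under long-range dependence, the entries of the spectral
density diverge at different speeds and cannot simply be averaged over low
frequencies. \citet{BDP} showed that estimation in high dimension is still
possible when
\begin{equation}\label{eq:old}
f_X(\lambda)=\lambda^{-D_0}G(\lambda)\lambda^{-D_0},\qquad
G(\lambda)\to G_0\quad\text{as }\lambda\to0^+,
\end{equation}
with a diagonal matrix $D_0$ of memory parameters. They estimate $D_0$, remove
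the fitted power laws from the periodogram and then average. Controlling the
estimate of $D_0$ is the main difficulty in their analysis.

The graph itself has nothing to do with power laws, since it does not change
when each component is passed through its own linear filter \citep{Brillinger}.
Model \eqref{eq:old} asks each of many series to follow a power law over the
frequencies used. This excludes autoregressive roots close to one, crossovers
between scaling regimes and general forms of aggregation. When the model fails,
the local Whittle estimator can show edges that do not exist; see Remark
\ref{re:LW}. This paper asks whether a memory model is needed at all, and what
is lost by not having one.

We work with a real, centered, second-order stationary series
$X_n=(X_{1,n},\dots,X_{p,n})'$, $p\ge2$, observed for $n=1,\dots,N$, with
$\E X_{n+k}X_n'=\int_{-\pi}^{\pi}e^{ik\lambda}f_X(\lambda)d\lambda$. For small
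$\lambda>0$, we replace \eqref{eq:old} by
\begin{equation}\label{eq:model}
f_X(\lambda)=H(\lambda)G(\lambda)H(\lambda)^*,\qquad
H(\lambda)=\diag(h_1(\lambda),\dots,h_p(\lambda)).
\end{equation}
The complex functions $h_r$ are unknown, and $\log h_r$ is H\"older continuous
of order $\alpha$ as a function of $\log\lambda$. The matrix $G(\lambda)$ is
within $O(\lambda^\beta)$ of a matrix $G_0$ with unit diagonal. Our targets are
the long-run coherence matrix $G_0$ and the precision matrix $P_0=G_0^{-1}$.
Both are identified up to conjugation by a diagonal unitary matrix, which
affects neither the moduli of their entries nor the graph.

The answer involves two rates,
\begin{equation}\label{eq:rates}
\Delta_N=\Big(\frac{\log p}{N}\Big)^{\beta/(2\beta+1)},\qquad
\Lambda_N=N^{-2\alpha\beta/(2\alpha+\beta)}.
\end{equation}
No estimator has a maximal entrywise error of smaller order than $\Delta_N$,
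even if $H$ is known. We construct an estimator that attains $\Delta_N$ without
knowing $H$ whenever $\alpha>1/4$. Thus $p$ infinite-dimensional nuisance
parameters cost nothing in rate. We also prove that no estimator improves on
$\Lambda_N$. The exponent of $N$ in $\Lambda_N$ is worse than that in
$\Delta_N$ exactly when $\alpha<1/4$, and our estimator then attains
$\Lambda_N$ up to a power of $\log(pN)$. Optimal rates for sparse precision
matrices and for graph recovery follow when $\alpha>1/4$.

High-dimensional spectral density matrices and their inverses were studied by
\citet{Sun}, \citet{Fiecas}, \citet{Krampe}, \citet{Deb24,Deb26} and
\citet{WSZ}. These works concern short-range dependence. \citet{ShuNan} and
\citet{Zhai1,Zhai2} allow for long memory, but their targets are the lag-zero
covariance matrix and its inverse, which do change under filtering. Long-run
matrices under long memory were considered by \citet{Achard} in fixed dimension
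and by \citet{BDP} in high dimension, in both cases under power laws. The latter
work is the closest to ours.

Several ideas used here come from other problems. Fitting and removing
univariate filters before measuring dependence is classical; see \citet{Haugh}.
The small bias of logarithmic averages under circular Gaussian noise is known in
frequency response measurement; see \citet{Guillaume}. Smoothness $1/4$ is also
critical for quadratic functionals \citep{BickelRitov}, and second-order effects
of a rough nuisance function appear in variance estimation \citep{WBCL}. For
independent observations, \citet{Liu} and \citet{XueZou} showed that unknown
monotone marginal transformations do not slow down the estimation of a Gaussian
graph. Our result is the counterpart for unknown marginal dynamics. To our
knowledge, the estimator and the rates for model \eqref{eq:model} are new.

Section \ref{s:est} defines the estimators and lists the assumptions. Section
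\ref{s:main} explains the proof, states the results and compares them with
earlier ones. Section \ref{s:con} concludes. The main proofs are in Appendix
\ref{a:main}, technical results are in Appendix \ref{a:tech}, and Appendix
\ref{a:lin} treats non-Gaussian linear processes.

\textit{Notation:} For complex vectors, $\langle x,y\rangle=\sum_jx_j\bar y_j$
and $\|x\|^2=\langle x,x\rangle$. For a matrix $\sA$, we write $\|\sA\|_{\max}$,
$\|\sA\|$, $\|\sA\|_F$ and $\|\sA\|_1$ for the largest modulus of an entry, the
spectral norm, the Frobenius norm and the largest absolute column sum. If $\sA$
is Hermitian, then $\|\sA\|\le\|\sA\|_1$. Sparsity is measured by
$\|\sA\|_a^a=\max_r\sum_s|\sA_{rs}|^a$, $a\in[0,1)$, with $0^0=0$. The unit
vectors are $e_r$, and $\Log$ is the principal logarithm. Positive constants
$c,C$ may change from line to line. They may depend on the fixed quantities
$\alpha,\beta,L,\lambda_*,\kappa,\gamma,g,A,\tau$ introduced below, but not on
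$N,m,p$ or otherwise on the process.

\section{Estimation methods and assumptions}\label{s:est}

We take $N$ even, discarding one observation if necessary, and let the number of
frequencies $m$ be a power of two. Fix a real taper $g\in C^\infty(\mathbb R)$
that vanishes outside $[0,1]$ and satisfies the condition of \citet{Princen},
\begin{equation}\label{eq:taper}
g(t)^2+g(t+1/2)^2=2,\qquad 0\le t\le1/2.
\end{equation}
For example, take $\sqrt2\sin\vartheta(2t)$ on $[0,1/2]$ and
$\sqrt2\cos\vartheta(2t-1)$ on $[1/2,1]$, where $\vartheta$ is smooth, equal to
$0$ near $0$ and equal to $\pi/2$ near $1$. Put $\omega_j=4\pi(m+j)/N$ and
\begin{equation*}
W_{r,j}=\frac1{\sqrt{2\pi N}}\sum_{n=1}^Ng(n/N)X_{r,n}e^{-in\omega_j},
\qquad j=1,\dots,m.
\end{equation*}
We thus use every second Fourier frequency in the single octave
$(\omega_0,2\omega_0]$.

For a level $B\in\{1,2,4,\dots,m\}$, split $\{1,\dots,m\}$ into consecutive
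blocks $I_1,\dots,I_B$ of length $K=m/B$. With $W_r^{(b)}=(W_{r,j})_{j\in I_b}$,
define the local sample coherences and the thresholds
\begin{equation*}
\widehat\Gamma_{rs}(B,b)=
\frac{\langle W_r^{(b)},W_s^{(b)}\rangle}{\|W_r^{(b)}\|\,\|W_s^{(b)}\|},
\qquad t_B=\tau\sqrt{\frac{B\log(pB)}{m}},
\end{equation*}
where $\tau$ is a constant and $0/0=0$.

\textit{Geometric mean estimator:} For each pair $r<s$, let $\widehat B$ be the
largest level $B$ such that
\begin{equation}\label{eq:select}
|\widehat\Gamma_{rs}(B,b)|\ge t_B\qquad\text{for all }b=1,\dots,B.
\end{equation}
If there is no such level, set $\widehat G_{rs}=0$. Otherwise continue the
logarithm from block to block,
\begin{equation*}
\ell_1=\Log\widehat\Gamma_{rs}(\widehat B,1),\qquad
\ell_b=\ell_{b-1}+\Log\frac{\widehat\Gamma_{rs}(\widehat B,b)}
{\widehat\Gamma_{rs}(\widehat B,b-1)},
\end{equation*}
and set
\begin{equation}\label{eq:est}
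\widehat G_{rs}=\exp\Big(\frac1{\widehat B}\sum_{b=1}^{\widehat B}\ell_b\Big).
\end{equation}
Complete $\widehat G$ to a Hermitian matrix with unit diagonal. Its entries have
modulus at most one, and it is computed in $O(pN\log N+p^2m)$ operations.

\textit{Sparse estimators:} Let $T_x$ set to zero all entries of modulus at most
$x$. For tuning parameters $\delta$ and $M$, let the $k$th column of
$\widehat\Theta$ minimize $\|z\|_1$ over $z\in\mathbb C^p$ subject to
$\|\widehat Gz-e_k\|_{\max}\le M\delta$, and let it be zero if no such $z$
exists. Following \citet{BickelLevina} and \citet{CLIME}, put
\begin{equation}\label{eq:sparse}
\widehat G^{T}=T_{2\delta}(\widehat G),\qquad
\widehat P=T_{4M^2\delta}\big((\widehat\Theta+\widehat\Theta^*)/2\big).
\end{equation}

In the following assumptions, $\alpha\in(0,1]$, $\beta\in(0,2]$,
$\lambda_*\in(0,1]$ and $L,\kappa,\gamma>0$ are fixed.

\begin{assumption}\label{as:H}
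Relation \eqref{eq:model} holds on $(0,\lambda_*]$ with $h_r=\exp(u_r)$, where
the complex functions $u_r$ satisfy
\begin{equation*}
|u_r(\omega)-u_r(\lambda)|\le L\,(\log(\omega/\lambda))^\alpha,
\qquad 0<\lambda\le\omega\le\min\{2\lambda,\lambda_*\}.
\end{equation*}
\end{assumption}

\begin{assumption}\label{as:G}
There is a positive semidefinite Hermitian matrix $G_0$ with unit diagonal such
that $\|G(\lambda)-G_0\|_{\max}\le L\lambda^\beta$ on $(0,\lambda_*]$.
\end{assumption}

\begin{assumption}\label{as:var}
For every $r$, $\E X_{r,0}^2\le N^L|h_r(\lambda_*)|^2$.
\end{assumption}

\begin{assumption}\label{as:law}
Either $\{X_n\}$ is Gaussian, or
$X_n=\sum_{j\in\mathbb Z}\Psi_j\varepsilon_{n-j}$ with
$\sum_j\|\Psi_j\|_F^2<\infty$, where all coordinates $\varepsilon_{k,j}$ are
independent, have mean zero and variance one, and satisfy
$\|\varepsilon_{k,j}\|_{L^q}\le\gamma\sqrt q$ for $q\ge1$.
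\end{assumption}

\begin{assumption}\label{as:m}
We have $N^\kappa\le m\le\lambda_*N/(12\pi)$. In the non-Gaussian case, also
$m\log^2(pN)\le N$.
\end{assumption}

The next remarks concern identification, the admissible filters and the
remaining assumptions.

\begin{remark}
The coherence matrix of $X$ at frequency $\lambda$ equals
$U(\lambda)G_0U(\lambda)^*+o(1)$ as $\lambda\to0^+$, where
$U(\lambda)=\diag(h_r(\lambda)/|h_r(\lambda)|)$ need not converge. By
compactness, $f_X$ determines $G_0$ up to conjugation by a diagonal unitary
matrix $U$. It determines no more, since $U$ can be absorbed in $H$. We
therefore use the pseudometrics
\begin{equation*}
d_{\max}(\sA_1,\sA_2)=\min_U\|\sA_1-U\sA_2U^*\|_{\max},\qquad
d_1(\sA_1,\sA_2)=\min_U\|\sA_1-U\sA_2U^*\|_1 .
\end{equation*}
They dominate the corresponding distances between the matrices of moduli. It
would not be enough to estimate the moduli $|G_{0,rs}|$, because $P_0$ also
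depends on the phases of products such as $G_{0,12}G_{0,23}G_{0,31}$. One matrix
$U$ has to serve for all entries.
\end{remark}

\begin{remark}
Assumption \ref{as:H} is preserved by products and powers of filters, with a
change of $L$. With $\alpha=1$, it covers $\lambda^{-d}$, powers of
$\log(e/\lambda)$, bounded delays, and $(1-\varphi e^{-i\lambda})^{-d}$
uniformly in $\varphi\in[0,1]$. It also covers every filter obtained by
aggregation as in \citet{Granger},
\begin{equation*}
h(\lambda)=\int_{[0,1)}(1-\varphi e^{-i\lambda})^{-1}\mu(d\varphi),
\end{equation*}
whatever the nonzero finite positive measure $\mu$. Indeed, the integrand takes
values in one quadrant and $|1-\varphi e^{-i\lambda}|\ge\varphi\sin\lambda$.
Hence $|\lambda h'/h|\le\sqrt2\lambda/\sin\lambda\le2$ on $(0,1]$. Such a filter
need not have a memory parameter.
\end{remark}

\begin{remark}
Assumption \ref{as:var} is the only restriction on the frequencies above
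$\lambda_*$, and any fixed process satisfies it for large $N$. No bound on
$\|G(\lambda)\|$ or on the smallest eigenvalue of $G_0$ is imposed. Differencing
multiplies $h_r$ by $1-e^{-i\lambda}$ and leaves $G$ unchanged. Unknown means,
polynomial trends and integrated series are therefore covered by differencing
all components a fixed, sufficiently large number of times.
\end{remark}

\section{Main results}\label{s:main}

\subsection{Proof idea}

Suppose for this outline that $G(\lambda)\equiv G_0$, and write $\rho=G_{0,rs}$.
The proof rests on three observations.

First, geometric means remove the filters. For any probability measure $\nu$ on
a frequency band,
\begin{equation*}
\exp\int\log\frac{f_{X,rs}}{\sqrt{f_{X,rr}f_{X,ss}}}\,d\nu
=\rho\,e^{i(\theta_r-\theta_s)},\qquad \theta_r=\int\Im u_r\,d\nu .
\end{equation*}
Arithmetic means instead shrink each entry by a factor that depends on the pair,
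and this destroys the zeros of the inverse.

Second, the logarithm of a local coherence is almost unbiased. A smooth function
of an average of $K$ terms usually has a bias of order $1/K$, which averaging
over blocks does not reduce. Here, however, the part of $W_r$ that is
independent of $W_s$ is rotation invariant. By the mean value property, it does
not change the expected logarithm as long as it is smaller than the signal. This
fails only with probability $O(e^{-cK|\rho|^2})$. What remains is a bias common
to the cross-spectrum and the two marginal spectra, which cancels in the
coherence, and a bias of order $B^{-2\alpha}$ due to the variation of the
filters within a block.

Third, the block length must depend on the entry. Rule \eqref{eq:select} finds a
level with $t_B\asymp|\rho|$. The resulting absolute bias is of order
\begin{equation}\label{eq:why}
|\rho|B^{-2\alpha}\asymp B^{1/2-2\alpha}\sqrt{\log(pB)/m},
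\end{equation}
which is $O(\sqrt{\log(p)/m})$ for all $B$ if $\alpha>1/4$. Different pairs
select different levels, and their phases have to agree. Condition
\eqref{eq:taper} ensures this: it makes the tapered Fourier transforms
orthonormal, and the phases $\theta_r$ then turn out to be the same at all
levels.

\subsection{Statements}

The following theorem is our main upper bound.

\begin{theorem}\label{th:upper}
Suppose Assumptions \ref{as:H}--\ref{as:m} hold and let $A\ge1$. There is a
constant $\tau_0$, depending only on $A$ and, in the non-Gaussian case, on
$\gamma$, with the following property. For every $\tau\ge\tau_0$, there are a
constant $C$ and a nonrandom diagonal unitary matrix $U$ such that
\begin{equation*}
\Prob\big(\|\widehat G-UG_0U^*\|_{\max}>\delta\big)\le p^{-A},
\end{equation*}
where
\begin{equation}\label{eq:delta}
\delta=C\Big(\frac mN\Big)^\beta+C
\begin{cases}
(\log(p)/m)^{1/2},&\text{if }\alpha>1/4,\\
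(\log(pm)/m)^{2\alpha},&\text{if }\alpha\le1/4.
\end{cases}
\end{equation}
\end{theorem}

For given $m$, the estimator needs no information on the filters, not even
$\alpha$ or $L$. Suppose $\log p\le N$. Balancing the terms in \eqref{eq:delta}
gives
\begin{align}
\delta&\asymp\Delta_N
&&\text{for }m\asymp N\big(\log(p)/N\big)^{1/(2\beta+1)},
&&\alpha>1/4,\label{eq:opt1}\\
\delta&\asymp\Lambda_N(\log(pN))^{2\alpha\beta/(2\alpha+\beta)}
&&\text{for }m\asymp N\big(\log(pN)/N\big)^{2\alpha/(2\alpha+\beta)},
&&\alpha\le1/4.\label{eq:opt2}
\end{align}
For non-Gaussian processes, the choice in \eqref{eq:opt1} meets Assumption
\ref{as:m} if $\log p\le cN^{1/(4\beta+3)}$ and $N$ is large.

\begin{remark}
In the proof, $C(m/N)^\beta$ serves only as a bound for
$N^{-2}+\sup\|G(\lambda)-G_0\|_{\max}$, where the supremum is over
$[\omega_0/2,3\omega_0]$. If the components are obtained by separately filtering
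correlated Gaussian white noises, then $G$ is constant. One may then take
$m\asymp N$ and obtain the parametric rate $\sqrt{\log(p)/N}$ for $\alpha>1/4$.
\end{remark}

For a fixed nonzero entry, the filters do not affect the limit law either. The
limit below is that of the sample coherence of $m$ independent, identically
distributed circular Gaussian vectors.

\begin{proposition}\label{pr:clt}
Let $\{X_n\}$ be a fixed Gaussian process, let Assumptions
\ref{as:H}--\ref{as:m} hold with $\alpha>1/4$, and let $\tau\ge\tau_0$. If
$r\ne s$, $G_{0,rs}\neq0$ and $\sqrt m(m/N)^\beta\to0$ as $N\to\infty$, then
\begin{equation*}
\sqrt{2m}\,\big(|\widehat G_{rs}|-|G_{0,rs}|\big)\xrightarrow{d}
\mathcal N\big(0,(1-|G_{0,rs}|^2)^2\big).
\end{equation*}
\end{proposition}

\subsection{Sparse estimation and graphical model selection}

Since Theorem \ref{th:upper} holds with one matrix $U$, it carries over to the
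estimators \eqref{eq:sparse}.

\begin{corollary}\label{co:sparse}
In the setting of Theorem \ref{th:upper}, with $\delta$ as in \eqref{eq:delta},
the following statements hold together with probability at least $1-p^{-A}$. For
all $a\in[0,1)$,
\begin{equation*}
\|\widehat G^T-UG_0U^*\|_1\le3\|G_0\|_a^a\,\delta^{1-a}.
\end{equation*}
If $P_0$ exists and $\|P_0\|_1\le M$, then
\begin{equation*}
\|\widehat P-UP_0U^*\|_{\max}\le6M^2\delta,\qquad
\|\widehat P-UP_0U^*\|_1\le3\|P_0\|_a^a\,(2M^2\delta)^{1-a}.
\end{equation*}
Moreover, $\widehat P_{rs}=0$ whenever $P_{0,rs}=0$, and $\widehat P_{rs}\ne0$
whenever $|P_{0,rs}|>6M^2\delta$.
\end{corollary}

\subsection{Lower bounds}

Let $\mathcal F(k)$ be the class of Gaussian processes satisfying Assumptions
\ref{as:H}--\ref{as:var} for which $\|P_0\|_1\le4$ and every row of $G_0$ and of
$P_0$ has at most $k$ nonzero entries.

\begin{theorem}\label{th:lower}
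There are constants $c,N_0>0$ such that the following holds for $N\ge N_0$,
$p\ge3$ and $\log p\le N$. Let $\sA_0$ stand for either $G_0$ or $P_0$, and let
$\widehat\sA$ be any estimator.
\begin{enumerate}
\item[(i)] We have
\begin{equation*}
\sup_{\mathcal F(3)}\Prob\big(d_{\max}(\widehat\sA,\sA_0)\ge
c(\Delta_N+\Lambda_N)\big)\ge c .
\end{equation*}
Also, every estimator of the support of $P_0$ errs with probability at least $c$
for some process in $\mathcal F(3)$ for which all nonzero entries of $P_0$ have
modulus at least $c(\Delta_N+\Lambda_N)$.
\item[(ii)] If $3\le k\le\sqrt p$ and $k\Delta_N\le1$, then
$\sup_{\mathcal F(k)}\Prob(d_1(\widehat\sA,\sA_0)\ge ck\Delta_N)\ge c$.
\end{enumerate}
Part (ii), and part (i) without the term $\Lambda_N$, remain true when it is
known that $H\equiv I_p$.
\end{theorem}

For $\alpha>1/4$, these bounds match \eqref{eq:opt1} and Corollary
\ref{co:sparse}. The minimax rates are $\Delta_N$ for $d_{\max}$ and $k\Delta_N$
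for $d_1$, and the smallest edge strength that permits graph recovery is of
order $\Delta_N$, whether or not the filters are known. By \eqref{eq:opt2}, the
same is true at $\alpha=1/4$ if $p\ge N^c$. In particular, when $p$ grows like a
power of $N$, \emph{the known-filter rate $\Delta_N$ is attainable if and only
if $\alpha\ge1/4$}.

\subsection{Comparison to existing results}

\textit{\citet{BDP}:} Their model is the case
$h_r(\lambda)=\sigma_r\lambda^{-d_{0,r}}$ with $|d_{0,r}|<1/2$, and their
smoothness exponent $2q$ is our $\beta$. The entrywise bound in their
Proposition 3.5, on which their results for coherence and precision matrices
rest, is at least of order
\begin{equation*}
\log(N)\,\big(\log(p)/m^{1-2\Delta_2}\big)^{1/4},
\end{equation*}
where $\Delta_2$ is their upper bound on the memory parameters. The
corresponding term in \eqref{eq:delta} is $(\log(p)/m)^{1/2}$. It does not
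deteriorate with the memory, and it holds over a nonparametric class of filters.
On the other hand, they also estimate the scales $\sigma_r$ and the individual
phases, which have no meaning in model \eqref{eq:model}.

\textit{Short-range dependence:} Averaged periodograms, as in \citet{Sun} and
\citet{WSZ}, require all of $f_X$ to be nearly constant over the band. We
require this only of $G$. Our result therefore also applies to short-range
dependent series whose marginal spectra are rough or sharply peaked.

\begin{remark}\label{re:LW}
A new estimator is needed even for smooth filters. Let $X$ be Gaussian with
$p=3$, $h_1=h_3=1$, $h_2(\lambda)=e^{i\log\lambda}$ on $(0,\pi)$, and
$G\equiv\Sigma$, where
\begin{equation}\label{eq:chain}
\Sigma=\begin{pmatrix}1&1/2&1/4\\1/2&1&1/2\\1/4&1/2&1\end{pmatrix},\qquad
\Sigma^{-1}=\frac13\begin{pmatrix}4&-2&0\\-2&5&-2\\0&-2&4\end{pmatrix}.
\end{equation}
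Assumption \ref{as:H} holds with $\alpha=1$. Apply local Whittle estimation at
the frequencies $\lambda_j=2\pi j/N$, $j\le m$, with $N^\kappa\le m=o(N)$. Each
component is white noise, so the estimated memory parameters are
$O_\Prob(m^{-1/2})$ \citep{Rob95b} and can be replaced by zero. By Theorem 2 of
\citet{Rob95a} and a variance bound of order $1/m$, the estimated $(1,2)$ entry
has modulus
\begin{equation*}
\Big|\frac1{2m}\sum_{j=1}^m\lambda_j^{-i}\Big|+o_\Prob(1)
\ \longrightarrow\ \frac12\Big|\int_0^1x^{-i}dx\Big|=2^{-3/2}.
\end{equation*}
Up to $o_\Prob(1)$, the $(2,3)$ entry is its conjugate and the $(1,3)$ entry is
$1/4$. The implied partial coherence of components $1$ and $3$ tends to $1/7$,
while the true one is zero at every frequency.
\end{remark}

\section{Conclusions}\label{s:con}

The long-run graph of a high-dimensional time series can be estimated at the
optimal rate without estimating, or even defining, memory parameters. What
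matters is the regularity of the filters on the logarithmic frequency scale, and
the critical H\"older exponent is $1/4$.

Some questions remain. For $\alpha<1/4$, and for $\alpha=1/4$ with small $p$,
our upper and lower bounds differ by a power of $\log(pN)$. The optimal $m$
depends on smoothness parameters, and we have not studied its choice from data.
Our constants are not optimized, and a practical value of $\tau$ would require a
numerical study. Tests for single edges under unknown filters are a natural next
step.

\appendix

\section{Proofs of the main results}\label{a:main}

Put $J=[\omega_0/2,3\omega_0]$, which lies in $(0,\lambda_*]$ by Assumption
\ref{as:m}, and
\begin{equation*}
\eta=N^{-2}+\sup_{\lambda\in J}\|G(\lambda)-G_0\|_{\max}\le C(m/N)^\beta .
\end{equation*}
Theorem \ref{th:upper} is trivial if $\delta\ge2$. By enlarging $C$ in
\eqref{eq:delta}, we may therefore assume in all proofs of upper bounds that
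$\eta+t_1$ is smaller than any prescribed constant. We take $\tau_0\ge3$, so
that
\begin{equation}\label{eq:tB}
\sqrt2\,t_B\le t_{2B}\le2t_B,\qquad t_m>1.
\end{equation}

Let $\widetilde u_r=u_r$ and $\widetilde G=G$ on $J$, and let
$\widetilde u_r=u_r(\omega_0)$ and $\widetilde G=G_0$ on
$J^c=(-\pi,\pi]\setminus J$. Define
\begin{equation*}
\psi_j(\lambda)=\frac1{\sqrt{2\pi N}}\sum_{n=1}^Ng(n/N)e^{in(\lambda-\omega_j)},
\qquad \nu_b(d\lambda)=\frac1K\sum_{j\in I_b}|\psi_j(\lambda)|^2d\lambda .
\end{equation*}
The dependence on the level $B$ is suppressed. By Lemma \ref{le:taper} below,
$\nu_b$ is a probability measure on $(-\pi,\pi]$. Put
$u_{r,b}=\int\widetilde u_r\,d\nu_b$ and $\theta_{r,b}=\Im u_{r,b}$. The average
\begin{equation}\label{eq:theta}
\theta_r=\frac1B\sum_{b=1}^B\theta_{r,b}
=\frac1m\sum_{j=1}^m\int|\psi_j|^2\,\Im\widetilde u_r\,d\lambda
\end{equation}
does not depend on $B$. We prove Theorem \ref{th:upper} with
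$U=\diag(e^{i\theta_1},\dots,e^{i\theta_p})$.

The normalized blocks and their inner products are
\begin{equation*}
V_{r,b}=e^{-u_{r,b}}W_r^{(b)},\qquad
S_{rs,b}=\frac1K\langle V_{r,b},V_{s,b}\rangle ,
\end{equation*}
and $V_r\in\mathbb C^m$ stacks $V_{r,1},\dots,V_{r,B}$. Then
\begin{equation}\label{eq:Gamma}
\widehat\Gamma_{rs}(B,b)=e^{i(\theta_{r,b}-\theta_{s,b})}\Gamma_b,\qquad
\Gamma_b=\frac{S_{rs,b}}{\sqrt{S_{rr,b}S_{ss,b}}}.
\end{equation}
Fix a compactly supported function $\phi:\mathbb C\to\mathbb C$, infinitely
differentiable in the real sense, with $\phi(z)=\Log z$ for $|z-1|\le1/2$. For
$G_{0,rs}\ne0$, put
\begin{equation*}
Q_{rs,b}=\frac{S_{rs,b}}{G_{0,rs}},\qquad
F_{rs}=\frac1B\sum_{b=1}^B\phi(Q_{rs,b}),\qquad
\mu_K=\E\,\phi(\|y\|^2/K),
\end{equation*}
where $y$ is a standard circular Gaussian vector in $\mathbb C^K$.

The next two lemmas hold for $\tau\ge\tau_0$ and for sufficiently large
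constants $B_0$ and $C_1$, with $B_0$ a power of two. They are proved in
Appendices \ref{a:tech} and \ref{a:lin}.

\begin{lemma}\label{le:event}
For $B\ge B_0$, we have $|\theta_{r,b}-\theta_{r,b-1}|\le1$. For each level $B$
with $t_B\le1$, outside an event of probability at most $p^{-A}/(4B)$, we have
for all $r,s,b$,
\begin{align}
&|S_{rs,b}-G_{0,rs}|\le(|G_{0,rs}|+t_B)/100+C\eta,
&&\text{if }B\ge B_0,\label{eq:fine}\\
&|S_{rs,b}|\le C(|G_{0,rs}|+\eta+t_1)\ \text{ and }\ S_{rr,b}\ge1/2,
&&\text{if }B<B_0.\label{eq:coarse}
\end{align}
\end{lemma}

\begin{lemma}\label{le:key}
Let $\rho=G_{0,rs}$, where $r=s$ is allowed. Suppose that $B\ge B_0$ and
$|\rho|\ge\max\{C_1\eta,t_B/2\}$. Then, with $q=(A+8)\log p$,
\begin{equation}\label{eq:key}
\|F_{rs}-\mu_K\|_{L^q}\le C\Big(B^{-2\alpha}+\frac{\eta+t_1}{|\rho|}\Big).
\end{equation}
In the Gaussian case, moreover, for every $b$,
\begin{equation}\label{eq:bias}
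|\E\phi(Q_{rs,b})-\mu_K|\le C\big(B^{-2\alpha}+\eta/|\rho|\big).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We work on the event that \eqref{eq:fine} and \eqref{eq:coarse} hold at all
levels with $t_B\le1$. Its probability is at least $1-p^{-A}/2$. No other level
can be selected, since $|\Gamma_b|\le1$. Fix $r<s$ and put $\rho=G_{0,rs}$. For
$B\ge B_0$ with $t_B\le1$, \eqref{eq:fine} gives $|S_{rr,b}-1|\le0.03$ and
$|S_{ss,b}-1|\le0.03$. Using \eqref{eq:fine} again,
\begin{equation}\label{eq:close}
|\Gamma_b-\rho|\le(|\rho|+t_B)/20+C\eta .
\end{equation}
Increase $C_1$ so that $C_1\ge2B_0$, and so that the terms $C\eta$ in
\eqref{eq:fine} and \eqref{eq:close} are at most $C_1\eta/100$. We distinguish
two cases.

\textit{Case $|\rho|\le C_1(\eta+t_1)$:} If no level is selected, then
$\widehat G_{rs}=0$. Otherwise $|\widehat G_{rs}|$ is the geometric mean of the
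$|\Gamma_b|$ at level $\widehat B$. If $\widehat B<B_0$, these are at most
$C(\eta+t_1)$ by \eqref{eq:coarse}. If $\widehat B\ge B_0$, we insert
$t_{\widehat B}\le|\Gamma_b|$ in \eqref{eq:close} and get
$|\Gamma_b|\le2|\rho|+C\eta$. In each situation,
$|\widehat G_{rs}|+|\rho|\le C(\eta+t_1)$, which bounds the error.

\textit{Case $|\rho|>C_1(\eta+t_1)$:} Now \eqref{eq:close} implies
$|\Gamma_b-\rho|\le(|\rho|+t_B)/10$. Let $B_*$ be the largest level with
$t_{B_*}\le|\rho|/2$. By \eqref{eq:tB}, $t_{B_0}\le B_0t_1\le|\rho|/2$, so that
$B_0\le B_*<m$ and $t_{B_*}>|\rho|/4$. At level $B_*$ we have
$|\Gamma_b|\ge0.85|\rho|\ge t_{B_*}$, and hence $\widehat B\ge B_*$. At level
$\widehat B$ we have
$t_{\widehat B}\le|\Gamma_b|\le1.1|\rho|+0.1t_{\widehat B}$. Thus $\widehat B$
belongs to the nonrandom set
\begin{equation*}
\mathcal B_{rs}=\big\{B\ge B_0:\ |\rho|/4<t_B\le\min\{1,2|\rho|\}\big\},
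\end{equation*}
which has at most six elements by \eqref{eq:tB}.

For $B\in\mathcal B_{rs}$, \eqref{eq:fine} shows that $Q_{rs,b}$, $Q_{rr,b}$ and
$Q_{ss,b}$ are within $0.04$ of one. By \eqref{eq:Gamma},
\begin{equation*}
\widehat\Gamma_{rs}(B,b)=\rho\exp\big(i(\theta_{r,b}-\theta_{s,b})+z_b\big),
\qquad z_b=\phi(Q_{rs,b})-\tfrac12\phi(Q_{rr,b})-\tfrac12\phi(Q_{ss,b}),
\end{equation*}
with $|z_b|\le0.1$. Between consecutive blocks, the imaginary part of the
exponent changes by at most $2.2<\pi$. The increments $\ell_b-\ell_{b-1}$ are
therefore the increments of this exponent. By \eqref{eq:est} and
\eqref{eq:theta},
\begin{equation}\label{eq:repr}
\widehat G_{rs}=\rho\,e^{i(\theta_r-\theta_s)}
\exp\big(F_{rs}-\tfrac12F_{rr}-\tfrac12F_{ss}\big)
\qquad\text{at level }\widehat B .
\end{equation}

Apply \eqref{eq:key} and Markov's inequality, in the form
$\Prob(|Y|>e\|Y\|_{L^q})\le e^{-q}$, to $F_{rs}$, $F_{rr}$ and $F_{ss}$. Do so
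for all pairs in the present case and all $B\in\mathcal B_{rs}$. The total
exceptional probability is at most $18p^2e^{-q}\le p^{-A}/2$. The constant
$\mu_K$ cancels in \eqref{eq:repr}, and the last exponent there has modulus at
most $0.1$. Hence
\begin{equation*}
|\widehat G_{rs}-\rho e^{i(\theta_r-\theta_s)}|
\le C\big(|\rho|\widehat B^{-2\alpha}+\eta+t_1\big).
\end{equation*}
It remains to use $|\rho|<4t_B$ for $B\in\mathcal B_{rs}$. If $\alpha>1/4$, then
\begin{equation*}
|\rho|B^{-2\alpha}\le4\tau B^{1/2-2\alpha}\sqrt{\log(pB)/m}
\le C\sqrt{\log(p)/m}.
\end{equation*}
If $\alpha\le1/4$, then $|\rho|\le|\rho|^{4\alpha}\le(4t_B)^{4\alpha}$, so that
$|\rho|B^{-2\alpha}\le C(\log(pm)/m)^{2\alpha}$. Since $t_1\le1$, the same bound
holds for $t_1\le t_1^{4\alpha}$. This proves \eqref{eq:delta}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:sparse}]
If $\|\widehat\sA-\sA\|_{\max}\le x$, then
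\begin{equation}\label{eq:thr}
|T_{2x}(\widehat\sA)_{rs}-\sA_{rs}|\le3\min\{|\sA_{rs}|,x\}
\le3|\sA_{rs}|^ax^{1-a}.
\end{equation}
Indeed, an entry that is kept has $|\sA_{rs}|>x$, and an entry that is removed
has $|\sA_{rs}|\le3x$. On the event of Theorem \ref{th:upper}, this gives the
claim for $\widehat G^T$.

Write $G_U=UG_0U^*$ and $P_U=UP_0U^*$. On the same event, $P_Ue_k$ is feasible,
so $\|\widehat\Theta e_k\|_1\le M$ and
$\|G_U\widehat\Theta e_k-e_k\|_{\max}\le2M\delta$. Multiplying by $P_U$ gives
$\|\widehat\Theta-P_U\|_{\max}\le2M^2\delta$. Taking the Hermitian part
preserves this bound. Now apply \eqref{eq:thr} with $x=2M^2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
It is enough to treat $\Lambda_N$ and $\Delta_N$ separately. For an integer
$D\le N$, let $\Pi(\lambda)=D^{-1}\sum_{l=0}^{D-1}e^{-il\lambda}$. The Fourier
coefficients of $|\Pi|^2$ are $(D-|l|)_+/D^2$. This fact and summation by parts
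give, for $\lambda\in(0,\pi]$,
\begin{equation}\label{eq:Pi}
1-|\Pi(\lambda)|^2\le\min\{1,D^2\lambda^2\}\le(D\lambda)^\beta,\qquad
\max\Big\{|\Pi(\lambda)|,\frac{|\Pi'(\lambda)|}D\Big\}
\le\min\Big\{1,\frac\pi{D\lambda}\Big\}.
\end{equation}
Below, $c_1$ is a small constant. All processes have bounded variances and
filters bounded away from zero, so Assumption \ref{as:var} holds for large $N$.

\textit{The rate $\Lambda_N$:} Take $D=\lceil N^{2\alpha/(2\alpha+\beta)}\rceil$
and $\epsilon=c_1D^{-\beta/2}$, so that $\epsilon^2\asymp\Lambda_N$. Extend
$\Sigma$ in \eqref{eq:chain} by an identity block to dimension $p$. Let $Y_n$ be
independent $\mathcal N(0,2\pi\Sigma)$ vectors, and let $\{Y_n^\circ\}$ be an
independent copy of $\{Y_n\}$. Consider
\begin{equation*}
X_n^{(0)}=Y_n+\frac\epsilon D\sum_{l=0}^{D-1}Y_{2,n-N-l}\,e_2,\qquad
X_n^{(1)}=Y_n+\frac\epsilon D\sum_{l=0}^{D-1}Y^\circ_{2,n-N-l}\,e_2 .
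\end{equation*}
For $1\le n\le N$, the sums involve only times that are at most zero. The two
samples of length $N$ therefore have exactly the same law.

The first process has $G\equiv\Sigma$, $h_r=1$ for $r\neq2$, and $h_2=1+v$ with
$v(\lambda)=\epsilon e^{-iN\lambda}\Pi(\lambda)$. Let
$\lambda\le\omega\le2\lambda$ and $t=\log(\omega/\lambda)$, so that
$\omega-\lambda\le2\lambda t$. By \eqref{eq:Pi},
\begin{equation*}
|v(\omega)-v(\lambda)|
\le2\epsilon\min\Big\{1,\frac\pi{D\lambda}\Big\}\min\{1,2N\lambda t\}
\le2\epsilon\Big(\frac{2\pi Nt}D\Big)^\alpha\le4\pi c_1t^\alpha ,
\end{equation*}
since $(N/D)^\alpha\le D^{\beta/2}$. As $|v|\le1/2$, the function
$u_2=\Log(1+v)$ satisfies Assumption \ref{as:H} for small $c_1$.

The second process has spectral density $\Sigma+\epsilon^2|\Pi|^2e_2e_2'$. Take
the constant matrix $H$ with $h_2=\sqrt{1+\epsilon^2}$ and $h_r=1$ otherwise.
Then $G_0=H^{-1}(\Sigma+\epsilon^2e_2e_2')H^{-1}$, and Assumption \ref{as:G}
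holds by \eqref{eq:Pi}, because $\epsilon^2D^\beta=c_1^2$. By the
Sherman--Morrison formula,
\begin{equation*}
G_{0,12}=\frac1{2\sqrt{1+\epsilon^2}},\qquad
P_{0,13}=-\frac{4\epsilon^2}{9+15\epsilon^2}.
\end{equation*}
For the first process, these entries are $1/2$ and $0$. Since
$\|\Sigma^{-1}\|_1=3$, both processes lie in $\mathcal F(3)$ for small $c_1$.
Their targets are at distance at least $c\epsilon^2$, their graphs differ, and
all nonzero entries of their precision matrices have modulus at least
$c\epsilon^2$. Every estimator fails with probability at least $1/2$ for one of
the two.

\textit{The rate $\Delta_N$:} Take $D=\lceil(N/\log p)^{1/(2\beta+1)}\rceil$ and
$\epsilon=c_1D^{-\beta}\asymp\Delta_N$. Let $S\subset\{2,\dots,p\}$ satisfy
$|S|\Delta_N\le1$, so that $|S|\epsilon\le1/2$. Let $\Prob_S$ be the law of the
sample when $H\equiv I_p$ and
\begin{equation*}
G(\lambda)=I_p+\epsilon|\Pi(\lambda)|^2E_S,\qquad
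E_S=\sum_{l\in S}(e_1e_l'+e_le_1').
\end{equation*}
This process lies in $\mathcal F(|S|+1)$, by \eqref{eq:Pi} and a Neumann series.
Below the diagonal, the first columns of $G_0$ and $P_0$ are supported by $S$,
with entries $\epsilon$ and $-\epsilon/(1-|S|\epsilon^2)$. The targets for two
different sets $S,S'$ are thus separated by $\epsilon$ in $d_{\max}$ and by
$\epsilon|S\triangle S'|$ in $d_1$.

The sample has covariance matrix $2\pi(I+\epsilon\,\mathsf T\otimes E_S)$, where
$\mathsf T_{jl}=(D-|j-l|)_+/D^2$. Here $\|\mathsf T\|\le1$ and
$\|\mathsf T\|_F^2\le N/D$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the
Kullback--Leibler divergence satisfies
\begin{equation*}
\mathrm{KL}(\Prob_S,\Prob_\emptyset)\le\epsilon^2|S|N/D\le c_1^2|S|\log p .
\end{equation*}
We use Theorem 2.5 of \citet{Tsybakov} in the following form. Suppose that
$n\ge2$, that the parameters of $\Prob_0,\dots,\Prob_n$ are separated by $2x$ in
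a pseudometric, and that $\mathrm{KL}(\Prob_j,\Prob_0)\le(\log n)/10$ for all
$j$. Then every estimator has error at least $x$ under some $\Prob_j$, with
probability at least an absolute constant.

The empty set and the $p-1$ singletons give the remaining claims in (i), where
for supports we use the discrete metric. They also give (ii) if $p<256$, since
$k$ is then bounded. If $p\ge256$, choose $k-1$ disjoint groups of
$n_1=\lfloor(p-1)/(k-1)\rfloor\ge\sqrt p$ indices in $\{2,\dots,p\}$. Consider
the sets with one element in each group. At most $2^{k-1}n_1^{(k-1)/2}$ of them
differ from a given one in fewer than half of the groups. A greedy choice yields
at least $(n_1/4)^{(k-1)/2}\ge p^{(k-1)/8}$ sets with $|S\triangle S'|\ge k-1$.
Together with the empty set, they give (ii).
\end{proof}

\section{Technical results and their proofs}\label{a:tech}

\subsection{The taper and the filters}

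Below, $|\lambda-\omega_j|$ denotes distance modulo $2\pi$.

\begin{lemma}\label{le:taper}
The functions $\psi_1,\dots,\psi_m$ are orthonormal in $L^2(-\pi,\pi)$. For
every integer $k\ge0$,
\begin{equation}\label{eq:decay}
|\psi_j(\lambda)|\le C_kN^{1/2}(1+N|\lambda-\omega_j|)^{-k}.
\end{equation}
\end{lemma}

\begin{proof}
The sequence $e^{-in(\omega_j-\omega_l)}$ has period $N/2$. By \eqref{eq:taper},
\begin{equation*}
\int\psi_j\bar\psi_l\,d\lambda
=\frac1N\sum_{n=1}^Ng(n/N)^2e^{-in(\omega_j-\omega_l)}
=\frac2N\sum_{n=1}^{N/2}e^{-4\pi in(j-l)/N}.
\end{equation*}
This is one if $j=l$, and zero otherwise because $|j-l|<N/2$. Summing by parts
$k$ times gives $|1-e^{ix}|^k|\sum_ng(n/N)e^{inx}|\le C_kN^{1-k}$. Together with
the case $k=0$, this proves \eqref{eq:decay}.
\end{proof}

\begin{lemma}\label{le:filter}
Let $v_{r,b}=\exp(\widetilde u_r-u_{r,b})-1$. Then
$\sup|\widetilde u_r-u_{r,b}|\le C$ and $|u_{r,b}-u_{r,b-1}|\le CB^{-\alpha}$.
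Furthermore, for all $x\in\mathbb C^K$,
\begin{equation}\label{eq:v}
\int|v_{r,b}|^2\Big|\sum_{j\in I_b}x_j\psi_j\Big|^2d\lambda
\le CB^{-2\alpha}\|x\|^2,\qquad
\Big|\int v_{r,b}\,d\nu_b\Big|+\int|v_{r,b}|^2d\nu_b\le CB^{-2\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
Put $R_j(\lambda)=1+N|\lambda-\omega_j|$. The interval $J$ spans fewer than
three octaves, and $R_j\ge m$ on $J^c$. Assumption \ref{as:H} therefore gives,
on the whole circle,
\begin{equation*}
|\widetilde u_r-u_r(\omega_j)|\le C\min\{1,(R_j/m)^\alpha\}
\le C\min\{1,m^{-\alpha}R_j\}.
\end{equation*}
By \eqref{eq:decay}, $\int\widetilde u_r|\psi_j|^2d\lambda$ is within
$Cm^{-\alpha}$ of $u_r(\omega_j)$. Also,
$|u_r(\omega_j)-u_r(\omega_l)|\le CB^{-\alpha}$ for $|j-l|\le2K$. Since
$B\le m$, the first two claims follow, and so does
\begin{equation}\label{eq:pointwise}
|v_{r,b}|\le C|\widetilde u_r-u_{r,b}|\le CB^{-\alpha}R_j
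\qquad\text{for every }j\in I_b .
\end{equation}
Hence $|v_{r,b}\psi_j|\le CB^{-\alpha}N^{1/2}R_j^{-2}$. We have
$\sum_jR_j^{-2}\le C$ and $N\int R_j^{-2}d\lambda\le2$, so the Cauchy--Schwarz
inequality gives the first bound in \eqref{eq:v}. By \eqref{eq:pointwise} and
\eqref{eq:decay}, $\int|\widetilde u_r-u_{r,b}|^2d\nu_b\le CB^{-2\alpha}$. This
gives the second bound, because the linear term $\widetilde u_r-u_{r,b}$ of
$v_{r,b}$ has integral zero with respect to $\nu_b$.
\end{proof}

\subsection{Coupling and probabilistic bounds}\label{se:coupling}

At most $\log_2N$ octaves separate $\omega_0$ from $\lambda_*$. Assumptions
\ref{as:H} and \ref{as:var} thus give $\E X_{r,0}^2\le N^C|h_r(\omega_0)|^2$. On
$J^c$ we have $|\psi_j|^2\le C_kNm^{-2k}$. Since $m\ge N^\kappa$, a large $k$
yields
\begin{equation}\label{eq:leak}
\int_{J^c}|\psi_j|^2\big(f_{X,rr}+|h_r(\omega_0)|^2\big)d\lambda
\le CN^{-5}|h_r(\omega_0)|^2 .
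\end{equation}

Suppose that $X$ is Gaussian, with spectral representation
$X_n=\int e^{in\lambda}dZ(\lambda)$. Then $W_{r,j}=\int\psi_j\,dZ_r$. The
restriction of $Z$ to $J$ is circular Gaussian, since $J$ and $-J$ are disjoint.
Let $\xi$ be a standard $p$-variate circular Gaussian white noise on
$(-\pi,\pi]$, and put $d\zeta=\widetilde G^{1/2}d\xi$. We can realize $Z$ so
that $dZ=H\,d\zeta$ on $J$. Define
\begin{equation*}
\widetilde V_{r,b}=\Big(\int\psi_j(1+v_{r,b})\,d\zeta_r\Big)_{j\in I_b},\qquad
\widetilde S_{rs,b}=\frac1K\langle\widetilde V_{r,b},\widetilde V_{s,b}\rangle .
\end{equation*}
The integrals defining $V_{r,b}$ and $\widetilde V_{r,b}$ agree on $J$. By
\eqref{eq:leak} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:couple}
\sum_b\E\|V_{r,b}-\widetilde V_{r,b}\|^2\le CN^{-4},\qquad
\E|S_{rs,b}-\widetilde S_{rs,b}|\le CN^{-2}\le C\eta .
\end{equation}

\begin{lemma}\label{le:moments}
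We have $\|\E V_rV_r^*\|\le C$, and $\|\E V_{r,b}V_{r,b}^*\|\le4$ for
$B\ge B_0$. The latter bound also holds for $\widetilde V_{r,b}$. At every
level,
\begin{equation}\label{eq:means}
|\E S_{rs,b}-G_{0,rs}|\le C(|G_{0,rs}|B^{-2\alpha}+\eta),\qquad
\E S_{rr,b}\ge1-C\eta .
\end{equation}
\end{lemma}

\begin{proof}
The claims involve only second moments, so we may take $X$ Gaussian and use
\eqref{eq:couple}. The vector with entries
$\int\psi_je^{\widetilde u_r-u_r(\omega_0)}d\zeta_r$, $j\le m$, has a bounded
covariance matrix by orthonormality. Stacking the $\widetilde V_{r,b}$ gives
this vector times a bounded diagonal matrix, which proves the first claim. By
\eqref{eq:v},
\begin{equation*}
\|\E\widetilde V_{r,b}\widetilde V_{r,b}^*\|\le(1+\eta)(1+CB^{-\alpha})^2,
\end{equation*}
which proves the second. Finally,
\begin{equation*}
\E\widetilde S_{rs,b}=\int(1+v_{r,b})(1+\bar v_{s,b})\,\widetilde G_{rs}\,d\nu_b .
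\end{equation*}
The first bound in \eqref{eq:means} now follows from \eqref{eq:v}. The second
follows from $\int|1+v_{r,b}|^2d\nu_b\ge1$, which is Jensen's inequality.
\end{proof}

Under Assumption \ref{as:law}, the vectors $V_r$ are linear functions of a
sequence $\varepsilon$ of independent standardized sub-Gaussian variables. Let
$x,x'\in\mathbb C^K$ be any two such functions whose covariance matrices have
norm at most $\sigma^2$. Then $\langle x,x'\rangle$ is a quadratic form in
$\varepsilon$ whose matrix has spectral norm at most $\sigma^2$ and Frobenius
norm at most $\sigma^2\sqrt K$. The Hanson--Wright inequality
\citep[Theorem 1.1]{RV}, applied to the real and imaginary parts, gives
\begin{equation}\label{eq:HW}
\Prob\big(|\langle x,x'\rangle-\E\langle x,x'\rangle|>\sigma^2Kt\big)
\le4\exp(-c_\gamma K\min\{t,t^2\}).
\end{equation}
Here $c_\gamma$ depends only on $\gamma$, and it is absolute in the Gaussian
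case. Infinite sequences $\varepsilon$ are covered by truncation and passage to
the limit.

\begin{proof}[Proof of Lemma \ref{le:event}]
The claim on the phases follows from Lemma \ref{le:filter}. Apply \eqref{eq:HW}
with $t=t_B/400$ to all $r,s,b$. If $c_\gamma\tau^2/400^2\ge A+6$, the
exceptional probability is at most $4p^2B(pB)^{-A-6}\le p^{-A}/(4B)$. For
$B\ge B_0$ we can take $\sigma^2=4$, so that
$|S_{rs,b}-\E S_{rs,b}|\le t_B/100$. For $B<B_0$ we take $\sigma^2=C$, and the
deviation is at most $Ct_B\le CB_0t_1$. Combine these bounds with
\eqref{eq:means}, taking $B_0$ large and then $\eta+t_1$ small.
\end{proof}

\subsection{The logarithm of a local cross-spectrum}

\begin{proof}[Proof of Lemma \ref{le:key} in the Gaussian case]
The hypothesis $|\rho|\ge t_B/2$ means that
\begin{equation}\label{eq:snr}
K|\rho|^2\ge\tau^2\log(pB)/4\ge1 .
\end{equation}
In particular, $q\le CK|\rho|^2\le Cm$.

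\textit{Deterministic part:} By \eqref{eq:couple}, it is enough to prove
\eqref{eq:bias} for $\widetilde S_{rs,b}/\rho$ in place of $Q_{rs,b}$. In law,
we may write
\begin{equation*}
d\zeta_s=\widetilde G_{ss}^{1/2}d\chi,\qquad
d\zeta_r=\widetilde G_{rs}\widetilde G_{ss}^{-1/2}d\chi
+\big(\widetilde G_{rr}-|\widetilde G_{rs}|^2/\widetilde G_{ss}\big)^{1/2}d\chi',
\end{equation*}
where $\chi,\chi'$ are independent standard circular Gaussian white noises. Put
\begin{equation*}
w_1=(1+v_{r,b})\frac{\widetilde G_{rs}}{\rho\,\widetilde G_{ss}^{1/2}}-1,\qquad
w_2=(1+v_{s,b})\widetilde G_{ss}^{1/2}-1,
\end{equation*}
and let $y,y_1,y_2\in\mathbb C^K$ have entries $\int\psi_j\,d\chi$,
$\int\psi_jw_1\,d\chi$ and $\int\psi_jw_2\,d\chi$, $j\in I_b$. By
orthonormality, $y$ is standard circular Gaussian. We have
\begin{equation*}
\widetilde V_{r,b}=\rho(y+y_1)+y',\qquad \widetilde V_{s,b}=y+y_2,
\end{equation*}
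where $y'$ is circular Gaussian and independent of $\chi$. Hence
$\widetilde S_{rs,b}/\rho=Y+Y'$ with
\begin{equation*}
Y=\frac1K\langle y+y_1,y+y_2\rangle,\qquad
Y'=\frac1{K\rho}\langle y',y+y_2\rangle .
\end{equation*}
Let $\epsilon=B^{-2\alpha}+\eta/|\rho|$, which is small when $B_0$ and $C_1$ are
large. Since $|w_1-v_{r,b}|+|w_2-v_{s,b}|\le C\eta/|\rho|$, \eqref{eq:v} gives
\begin{equation}\label{eq:w}
\|\E y_ly_l^*\|\le C\epsilon,\qquad
\Big|\int w_l\,d\nu_b\Big|\le C\epsilon,\qquad l=1,2 .
\end{equation}

We first remove $Y'$. For every real $t$, the pair $(Y,e^{it}Y')$ has the law of
$(Y,Y')$. If $|Y-1|\le1/4$ and $|Y'|\le1/4$, the mean value property of the
logarithm gives
\begin{equation*}
\frac1{2\pi}\int_0^{2\pi}\phi(Y+e^{it}Y')\,dt=\phi(Y).
\end{equation*}
For small $\epsilon$, the covariance matrices of $y+y_1$, $y+y_2$ and $y'$ have
norm at most $4$. Moreover, $|\E Y-1|\le1/8$ and $\E Y'=0$. Since $\phi$ is
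bounded, \eqref{eq:HW} and \eqref{eq:snr} give
\begin{equation}\label{eq:mvp}
|\E\phi(Y+Y')-\E\phi(Y)|
\le C\,\Prob\big(|Y-1|>\tfrac14\ \text{or}\ |Y'|>\tfrac14\big)
\le Ce^{-c_0K|\rho|^2}\le CB^{-2}\le C\epsilon .
\end{equation}
Here $c_0$ is absolute, and we take $\tau_0^2\ge8/c_0$.

Next, write $Y=Y_0+Y_1+Y_2$ with
\begin{equation*}
Y_0=\frac{\|y\|^2}K,\qquad
Y_1=\frac{\langle y_1,y\rangle+\langle y,y_2\rangle}K,\qquad
Y_2=\frac{\langle y_1,y_2\rangle}K .
\end{equation*}
By \eqref{eq:w} and Gaussian fourth moments, $\E|Y_1|^2+\E|Y_2|\le C\epsilon$.
With $D\phi$ the real derivative of $\phi$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\big|\E\phi(Y)-\mu_K-\E\,D\phi(Y_0)[Y_1]\big|\le C\epsilon .
\end{equation}
The vectors $y$ and $y_l$ are jointly circular Gaussian. Thus
$\E(y_l\mid y)=\mathsf M_ly$ with $\mathsf M_l=\E y_ly^*$, and
$\tr\mathsf M_l=K\int w_l\,d\nu_b$. Given its length, $y$ is uniform on a
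sphere, so that $\E(yy^*\mid Y_0)=Y_0I_K$. It follows that
\begin{equation*}
\E(Y_1\mid Y_0)=Y_0\int(w_1+\bar w_2)\,d\nu_b .
\end{equation*}
By \eqref{eq:w}, $|\E\,D\phi(Y_0)[Y_1]|\le C\epsilon$. Together with
\eqref{eq:mvp} and \eqref{eq:taylor}, this proves \eqref{eq:bias}.

\textit{Probabilistic part:} Regard $V=(V_r,V_s)$ as a vector in
$\mathbb R^{4m}$, and let $F$ be the real or the imaginary part of $F_{rs}$. The
gradient of $F$ with respect to $V_{r,b}$ has norm at most
$C\|V_{s,b}\|/(m|\rho|)$, and similarly with $r$ and $s$ exchanged. Summing the
squares over the blocks, and using \eqref{eq:HW} for the moments of $\|V\|$, we
get
\begin{equation}\label{eq:grad}
\|\nabla_VF\|\le\frac{C\|V\|}{m|\rho|},\qquad
\big\|\,\|\nabla_VF\|\,\big\|_{L^{2q}}\le\frac{C\sqrt{m+q}}{m|\rho|}
\le\frac C{\sqrt m\,|\rho|}.
\end{equation}
By Lemma \ref{le:moments}, $V=\sA\varepsilon$ with $\varepsilon$ standard normal
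and $\|\sA\|\le C$. The Gaussian moment inequality
$\|F-\E F\|_{L^q}\le C\sqrt q\,\|\,\|\nabla_\varepsilon F\|\,\|_{L^q}$
\citep[Theorem 2.2]{Pisier} now gives
\begin{equation}\label{eq:conc}
\|F_{rs}-\E F_{rs}\|_{L^q}\le\frac{C\sqrt q}{\sqrt m\,|\rho|}
\le\frac{Ct_1}{|\rho|}.
\end{equation}
Combining \eqref{eq:bias} and \eqref{eq:conc} proves \eqref{eq:key}.
\end{proof}

\subsection{The limit law}

\begin{proof}[Proof of Proposition \ref{pr:clt}]
Let $\rho=G_{0,rs}$. The derivation of \eqref{eq:repr} used \eqref{eq:fine} only
at levels $B\ge B_*$, and now $B_*\to\infty$. By Lemma \ref{le:event},
$\widehat B\in\mathcal B_{rs}$ and \eqref{eq:repr} hold with probability tending
to one. The at most six levels in $\mathcal B_{rs}$ have $B\asymp m/\log m$ and
$K\to\infty$. The following estimates hold for each of them, and also for the
pairs $(r,r)$ and $(s,s)$.

By \eqref{eq:bias} and $\alpha>1/4$, we have $\E F_{rs}=\mu_K+o(m^{-1/2})$. The
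derivative of $\phi(z)-z$ has norm at most $C|z-1|$. The Gaussian Poincar\'e
inequality gives, as in \eqref{eq:grad},
\begin{equation*}
\Var\Big(F_{rs}-\frac{\langle V_r,V_s\rangle}{m\rho}\Big)
\le\frac C{m^2}\sum_b\E\Big[|Q_{rs,b}-1|^2
\big(\|V_{r,b}\|^2+\|V_{s,b}\|^2\big)\Big]=o(1/m),
\end{equation*}
because $\max_b\|Q_{rs,b}-1\|_{L^4}\to0$ by \eqref{eq:means} and \eqref{eq:HW}.

With $\xi$ as in Section \ref{se:coupling}, put
$V^0_{r,j}=e_r'G_0^{1/2}\int\psi_j\,d\xi$. The pairs $(V^0_{r,j},V^0_{s,j})$ are
independent circular Gaussian vectors with unit variances and correlation
$\rho$, and they do not depend on $B$. By \eqref{eq:v}, \eqref{eq:couple} and
$\eta\to0$, we have $\E\|V_r-V_r^0\|^2=o(m)$. Jointly Gaussian vectors satisfy
$\Var\langle x,x'\rangle\le C\|\E xx^*\|\,\E\|x'\|^2$. Hence
$\langle V_r,V_s\rangle-\langle V^0_r,V^0_s\rangle$ has variance $o(m)$. Taking
moduli in \eqref{eq:repr}, we obtain
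\begin{equation*}
\log\frac{|\widehat G_{rs}|}{|\rho|}
=\frac1m\sum_{j=1}^m\Big(\Re\frac{V^0_{r,j}\overline{V^0_{s,j}}}\rho
-\frac{|V^0_{r,j}|^2+|V^0_{s,j}|^2}2\Big)+o_\Prob(m^{-1/2}).
\end{equation*}
The summands have mean zero and variance $(1-|\rho|^2)^2/(2|\rho|^2)$. The
central limit theorem and the delta method finish the proof.
\end{proof}

\section{Proofs for linear processes}\label{a:lin}

Lemma \ref{le:event} was proved under both parts of Assumption \ref{as:law}. It
remains to prove \eqref{eq:key} for linear processes.

\begin{proof}[Proof of Lemma \ref{le:key} in the linear case]
Let $\Psi(\lambda)=\sum_j\Psi_je^{-ij\lambda}$, so that
$|\Psi_{rk}|^2\le2\pi f_{X,rr}$. The coefficient of $\varepsilon_{k,n}$ in
$W_{r,j}$ is $(2\pi)^{-1}\int\psi_j\Psi_{rk}e^{-in\lambda}d\lambda$. By
\eqref{eq:decay} on $J$ and \eqref{eq:leak} on $J^c$, its modulus is at most
$CN^{-1/2}|h_r(\omega_0)|$.

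Enumerate the innovations by one index $l$ and write
$V=\sum_l\sa_l\varepsilon_l\in\mathbb R^{4m}$. Let $\sa_{l,b}$ be the part of
$\sa_l$ that belongs to block $b$. The coefficient bound and Lemma
\ref{le:moments} give
\begin{equation}\label{eq:cols}
\|\sa_{l,b}\|^2\le\frac{CK}N,\qquad \sum_l\|\sa_{l,b}\|^2\le CK,\qquad
\Big\|\sum_l\sa_l\sa_l'\Big\|\le C .
\end{equation}
These bounds and \eqref{eq:grad} remain valid if the sum defining $V$ is
truncated. Since $\phi$ is bounded and continuous, it is enough to prove
\eqref{eq:lind} below and \eqref{eq:conc} for finite sums.

Write $Q_b=Q_{rs,b}$ and $\partial_l=\partial/\partial\varepsilon_l$. The
function $Q_b$ is quadratic in $\varepsilon$. Its derivative $\partial_lQ_b$ is
a linear form whose coefficient vector has norm at most
$C\|\sa_{l,b}\|/(K|\rho|)$. Let $\varepsilon'$ be a second sequence of
independent standardized sub-Gaussian variables, independent of $\varepsilon$,
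and put $T_l=|\varepsilon_l|+|\varepsilon_l'|$. Let $\Xi_{l,b}$ be the supremum
of $|\partial_lQ_b|$ as the $l$th coordinate ranges over $[-T_l,T_l]$. Then, for
all $x\ge1$,
\begin{equation}\label{eq:der}
\|\Xi_{l,b}\|_{L^x}\le\frac{C\sqrt x\,\|\sa_{l,b}\|}{K|\rho|},\qquad
|\partial_l^2Q_b|\le\frac{C\|\sa_{l,b}\|^2}{K|\rho|}.
\end{equation}
This holds whether each of the other coordinates is taken from $\varepsilon$ or
from $\varepsilon'$.

\textit{Deterministic part:} Take $\varepsilon'$ standard normal and replace the
coordinates of $\varepsilon$ one at a time, as in Lindeberg's method. The first
two moments agree, and
$|\partial_l^3\phi(Q_b)|\le
C(|\partial_lQ_b|^3+|\partial_lQ_b||\partial_l^2Q_b|)$. By \eqref{eq:snr},
$K|\rho|\ge\sqrt K|\rho|\ge1$. Hence \eqref{eq:cols} and \eqref{eq:der} give
\begin{equation}\label{eq:lind}
|\E\phi(Q_b(\varepsilon))-\E\phi(Q_b(\varepsilon'))|
\le C\sum_l\frac{\|\sa_{l,b}\|^3}{K^2|\rho|^2}
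\le\frac C{\sqrt{NK}\,|\rho|^2}\le\frac C{\sqrt N|\rho|}\le\frac{Ct_1}{|\rho|}.
\end{equation}
The process with innovations $\varepsilon'$ is Gaussian and has the same
spectral density, so \eqref{eq:bias} applies to it. Thus $|\E F_{rs}-\mu_K|$ is
bounded by the right-hand side of \eqref{eq:key}.

\textit{Probabilistic part:} Now let $\varepsilon'$ be an independent copy of
$\varepsilon$. Let $F$ be the real or the imaginary part of $F_{rs}$, and let
$F^{(l)}$ be its value when $\varepsilon_l$ is replaced by $\varepsilon_l'$.
Theorem 2 of \citet{BBLM} and Jensen's inequality give, for any function of
independent variables and any $q\ge2$,
\begin{equation}\label{eq:BBLM}
\|F-\E F\|_{L^q}\le
C\sqrt q\,\Big\|\Big(\sum_l(F-F^{(l)})^2\Big)^{1/2}\Big\|_{L^q}.
\end{equation}
By Taylor's formula,
\begin{equation*}
|F-F^{(l)}|\le T_l|\partial_lF|+T_l^2\Omega_l,\qquad
\Omega_l=\frac CB\sum_b\big(\Xi_{l,b}^2+|\partial_l^2Q_b|\big).
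\end{equation*}

Since $q\le CK|\rho|^2$, \eqref{eq:der} gives
$\|\Omega_l\|_{L^{2q}}\le C\|\sa_l\|^2/(m|\rho|)$. Also
$\|T_l^2\|_{L^{2q}}\le Cq$, and $\sum_l\|\sa_l\|^4\le Cm^2/N$ by
\eqref{eq:cols}. Minkowski's inequality and Assumption \ref{as:m} yield
\begin{equation}\label{eq:second}
\Big\|\Big(\sum_lT_l^4\Omega_l^2\Big)^{1/2}\Big\|_{L^q}
\le\frac{Cq}{\sqrt N|\rho|}\le\frac C{\sqrt m\,|\rho|}.
\end{equation}

For the first-order terms, $\partial_lF=\sa_l'\nabla_VF$, so that
\begin{equation*}
\sum_lT_l^2(\partial_lF)^2\le\|\nabla_VF\|^2\,\|\mathsf R\|,\qquad
\mathsf R=\sum_lT_l^2\sa_l\sa_l' .
\end{equation*}
Independent symmetric matrices $\mathsf X_l$ satisfy
$\E\tr\exp\sum_l\mathsf X_l\le\tr\exp\sum_l\log\E e^{\mathsf X_l}$
\citep[Lemma 3.4]{Tropp}. Take $\mathsf X_l=xT_l^2\sa_l\sa_l'$ with $x=cN/m$ and
$c$ small. These matrices have rank at most one, $x\|\sa_l\|^2$ is small and
$T_l$ is sub-Gaussian. Hence $\log\E e^{\mathsf X_l}\preceq Cx\,\sa_l\sa_l'$,
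and \eqref{eq:cols} gives $\E e^{x\|\mathsf R\|}\le4me^{Cx}$. By Assumption
\ref{as:m},
\begin{equation*}
\big\|\,\|\mathsf R\|\,\big\|_{L^q}\le C+C(q+\log m)m/N\le C .
\end{equation*}
With \eqref{eq:grad} and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:first}
\Big\|\Big(\sum_lT_l^2(\partial_lF)^2\Big)^{1/2}\Big\|_{L^q}
\le\frac C{\sqrt m\,|\rho|}.
\end{equation}
Inserting \eqref{eq:second} and \eqref{eq:first} in \eqref{eq:BBLM} proves
\eqref{eq:conc}, and hence \eqref{eq:key}.
\end{proof}

\end{document}
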